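\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Com}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Worst-case complexity of monotonic methods for optimal control problems with affine dependence on the state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonic (Krotov-type) algorithms often outperform the gradient method in numerical tests. This paper compares the two in the worst case. The dynamics and the cost are affine in an $n$-dimensional state and have bounded second derivatives in the control, and the cost functional is bounded below with a Lipschitz gradient. For large $n$, we show that the update of Salomon and Turinici, with the best time-independent step parameters, has complexity of order exactly $n$ times the classical bound for the gradient method. We then show that no other way of enforcing the pointwise monotonicity condition gives a dimension-free bound. There are bilinear problems whose Hessian is within $\varepsilon$ of the identity, on which every monotonic sequence started from a nonzero constant control needs at least $c\,\varepsilon n^{1/3}$ iterations to halve the error. The examples have very long time horizons. Finally, we obtain an arbitrarily large slowdown near a local minimizer for finite-level Schr\"odinger equations.
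\end{abstract}

\section{Introduction}

This paper asks how fast a monotonic algorithm can minimize a cost functional $J(v)$. Such an algorithm builds the new control $v^{k+1}$ while propagating the state, and requires that each instant $t$ contribute a nonpositive amount to $J(v^{k+1})-J(v^k)$. Like a gradient step, one iteration uses one forward and one backward propagation.

These methods became standard in quantum control through \cite{TKO,ZR,MT}. Salomon and Turinici \cite{ST} formulated them for equations that are linear in the state and nonlinear in the control, with costs that are concave in the state. Their Algorithm~1 accepts any strategy that meets the pointwise condition. For one strategy, an implicit update with a parameter $\theta$, they prove well-posedness and descent when $\theta$ is large. In three numerical tests this update converges faster than the gradient method. It is natural to ask whether their theorem can be strengthened to a guarantee at least as good as that of the gradient method, perhaps with a better strategy.

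For bilinear quantum problems, convergence and rates were obtained from \L{}ojasiewicz inequalities in \cite{S,BS}, with constants that depend on the problem. Exact increment formulas and monotone methods for more general equations are developed in \cite{CPSA}. We know of no lower bound that applies to the whole class of monotonic algorithms.

The closest quantitative results concern Gauss--Seidel and SOR iterations, of which a monotonic step is a continuous-time analogue. Oswald \cite{O} showed that triangular truncation can slow down SOR, with a given relaxation parameter, by a logarithm of the order of the matrix. Oswald and Zhou \cite{OZ} replaced this by the logarithm of the rank in the upper bound. For cyclic coordinate descent, see the upper bounds of \cite{SH,LZALH} and the lower bound of Sun and Ye \cite{SY}. The lower bounds of \cite{O,SY} concern specific update rules. Moreover, a control problem has a continuum of coordinates, and its state dimension does not bound the rank of the Hessian.

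We treat costs that are affine in the state, under hypotheses (H1)--(H2) of Section~\ref{sec:setting}. Let $n$ be the state dimension and $L$ the Lipschitz constant of $\nabla J$. If $J$ is $\sigma$-strongly convex, the gradient method reduces $J-\inf J$ by a factor $\eta$ in $O\big((L/\sigma)\log(1/\eta)\big)$ iterations. We prove the following.
\begin{itemize}
\item With a suitable $\theta$, the update of \cite{ST} needs $O\big(n(L/\sigma)\log(1/\eta)\big)$ iterations, also when the problem is nonlinear in the control (Theorem~\ref{thm:upper}).
\item For large $n$, $L\ge2\sigma$ and small $\eta$, no choice of time-independent parameters $\theta_k$ improves this order (Theorem~\ref{thm:theta}). The factor $n$ is also exact for the search of approximate critical points without convexity.
\item On some problems with condition number close to $1$, \emph{every} strategy allowed by \cite[Algorithm~1]{ST} needs at least a constant times $n^{1/3}$ iterations to halve the error (Theorem~\ref{thm:all}). The constant depends on the condition number. The strategy may depend on time and may know the minimizer in advance.
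\end{itemize}
The loss is also at most logarithmic in the product $\Lambda$ of the horizon and a coupling constant. At fixed condition number, the third result shows that this logarithm is the exact worst-case order for the best strategy. Large losses therefore require very large $\Lambda$, and our results are consistent with the experiments of \cite{ST}.

The upper bound rests on Lemma~\ref{lem:causal}. It is a nonlinear, time-varying counterpart of the fact that the gain of a stable, strictly proper, time-invariant system of order $n$ is at most $2n$ times its Hankel norm \cite{Gl}. Its proof combines the change of time of Christ and Kiselev \cite{CK} with a Bellman-type function of the observability Gramian. Our examples use the logarithmic growth of triangular truncation, as in \cite{O}, and produce it with few states by means of geometrically spaced poles, a device from rational approximation \cite{Ne}. To handle all strategies at once we use a positive commutator, an idea from spectral theory \cite{P}.

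Section~\ref{sec:setting} gives the hypotheses. Section~\ref{sec:algo} recalls the algorithms and proves the upper bound. The lower bounds, and a local version for quantum control, are in Section~\ref{sec:examples}.

\section{Problem formulation}\label{sec:setting}

Let $E$ be a finite-dimensional Euclidean space and $\U=L^\infty(0,T;E)$. We write $|\cdot|$ and a dot for Euclidean norms and products. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for those of $L^2(0,T)$, and $\|\cdot\|$ also for operator norms. The letters $c,C$ denote positive universal constants, which may change from line to line.

For $v\in\U$, the state $X_v(t)\in\R^n$ and the cost are given by
\begin{gather*}
\partial_tX_v+A(t,v(t))X_v=B(t,v(t)),\qquad X_v(0)=X_0,\\
J(v)=\int_0^TF\big(t,v(t),X_v(t)\big)\,dt+G\big(X_v(T)\big).
\end{gather*}
We make two hypotheses.
\begin{description}
\item[(H1)] $F(t,v,\cdot)$ and $G$ are affine. The functions $A$, $B$ and the coefficients of $F$ are measurable in $t$ and $C^2$ in $v$. Their second derivatives in $v$ are bounded on $[0,T]\times E$. Their values and first derivatives at $v=0$ are bounded on $[0,T]$.
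\item[(H2)] $J^*=\inf_\U J$ is finite, and for some $L>0$ the $L^2$ gradient satisfies $\|\nabla J(v)-\nabla J(w)\|\le L\|v-w\|$ for all $v,w\in\U$.
\end{description}
The gradient step $v'=v-\nabla J(v)/L$ then satisfies
\begin{equation}\label{eq:grad}
J(v)-J(v')\ge\frac{\|\nabla J(v)\|^2}{2L}.
\end{equation}
This is our point of comparison.

Let $\lambda\in[0,\infty]$ be the least constant such that, whenever $v=w$ on an interval $(s,T]$,
\[
|\nabla J(v)(t)-\nabla J(w)(t)|\le\lambda\int_0^s|v-w|\quad\text{for a.e. }t>s.
\]
We set
\[
\Lambda=\lambda T,\qquad d=\min\big\{n,\ \log(e+\Lambda/L)\big\}\ge1.
\]

\begin{rem}
Consider $i\partial_tX=(H_0+v\mu)X$ with Hermitian matrices $H_0,\mu$, unit vectors $X_0,X_{target}$, and
\begin{equation}\label{eq:qcost}
J(v)=|X(T)-X_{target}|^2+\alpha\|v\|^2.
\end{equation}
As in \cite[Section 4.1]{ST}, we write the terminal cost in the affine form $2-2\re\big(X_{target}^*X(T)\big)$. Then (H1) and (H2) hold for $\alpha\geq0$, and $\Lambda\le2\|\mu\|^2T$.
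\end{rem}

\section{Monotonic algorithms}\label{sec:algo}

\subsection{The increment formula}

The adjoint state solves
\[
\partial_tY_v-A^*(t,v(t))Y_v+\nabla_XF(t,v(t))=0,\qquad Y_v(T)=\nabla G.
\]
By (H1), $Y_v(t)$ depends only on the values of $v$ on $[t,T]$. The function
\[
\Ham_v(t,u,X)=F(t,u,X)+Y_v(t)\cdot\big(B(t,u)-A(t,u)X\big)
\]
is affine in $X$, and $\nabla J(v)(t)=\nabla_u\Ham_v(t,v(t),X_v(t))$. For $v'=v+\delta$, put
\[
\Delta(v',v)(t)=\int_0^1\nabla_u\Ham_v\big(t,v(t)+r\delta(t),X_{v'}(t)\big)\,dr.
\]
Let $v^{[s]}$ be the control equal to $v'$ on $[0,s]$ and to $v$ on $(s,T]$. Differentiating $Y_v\cdot(X_{v^{[s]}}-X_v)$ in $t$ and integrating gives
\begin{equation}\label{eq:incr}
J(v^{[s]})-J(v)=\int_0^s\Delta(v',v)(t)\cdot\delta(t)\,dt.
\end{equation}
This is the estimate of \cite[Lemmas 3.1 and 3.3]{ST}, which is an equality under (H1).

\subsection{The algorithms}

We call $v\to v'$ a \emph{monotonic step} if
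\begin{equation}\label{eq:mono}
\Delta(v',v)(t)\cdot\big(v'(t)-v(t)\big)\le0\quad\text{for a.e. }t.
\end{equation}
By \eqref{eq:incr}, this means that $s\mapsto J(v^{[s]})$ is nonincreasing. A \emph{monotonic sequence} is a sequence in $\U$ all of whose steps are monotonic. These are the possible outputs of \cite[Algorithm~1]{ST}. The strategy studied there is
\begin{equation}\label{eq:update}
v^{k+1}-v^k=-\frac1{\theta_k}\,\Delta(v^{k+1},v^k).
\end{equation}
In \eqref{eq:update} we always take $\theta_k>0$ independent of $t$. Time-dependent parameters are covered by \eqref{eq:mono}.

Some schemes also update the control while propagating the adjoint state \cite{ZR,MT}. Accordingly, we call $v\to v'$ a \emph{backward monotonic step} if $J(v+\delta\mathbf 1_{(s,T]})$ does not increase as $s$ goes from $T$ down to $0$.

\begin{rem}\label{rem:concave}
For general concave $G$, no bound in terms of $J$ and $n$ is possible. Take $T=1$, $\partial_tX_1=v$, $\partial_tX_2=2vX_1$, $X_0=0$, $F=v^2/2$ and $G=\varrho(X_2-X_1^2)$. Then $J=\|v\|^2/2$ for every $\varrho>0$. However, integrating the monotonicity condition of \cite{ST} gives $J(v')-J(v)+\varrho(\int\delta)^2\le0$. Starting from $v^0=1$, at least $\varrho/2$ steps are needed to halve $\|v\|$. This loss comes only from the slack in the concavity inequality, which (H1) removes.
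\end{rem}

\subsection{Complexity of the algorithm}

The quantity $\Delta(v',v)(t)$ is essentially a gradient evaluated at a control $v^{[t]}$ that moves with $t$. Hypothesis (H2) only compares gradients at fixed controls. The first two lemmas bridge this gap, and the third solves \eqref{eq:update}.

\begin{lemma}\label{lem:gram}
Let $P$ be a continuous nonincreasing function from $\R$ to the positive definite symmetric $n\times n$ matrices, constant on $(-\infty,0]$ and on $[1,\infty)$. For $h>0$, put
\[
b(x,h)=\big\|P(x)^{-1/2}\big(P(x+h)-P(x+2h)\big)P(x)^{-1/2}\big\|^{1/2}.
\]
Then $\sum_{r\ge1}\int_\R b(x,2^{-r})\,dx\le128\,n$.
\end{lemma}

\begin{proof}
\emph{A scalar inequality.} Let $\phi(a)=\sqrt a-\sqrt{1-a}$. If $a_\pm\in[0,1]$ and $0\le a\le a_-a_+$, then
\begin{equation}\label{eq:scalar}
\tfrac12\phi(a_-)+\tfrac12\phi(a_+)-\phi(a)\ge\tfrac14\sqrt{a_-(1-a)}.
\end{equation}
Indeed, $\frac12(\sqrt{a_-}+\sqrt{a_+})-\sqrt a\ge\frac12(\sqrt{a_-}-\sqrt a)\ge0$. Also, by concavity and $(a_-+a_+)/2\ge\sqrt a$,
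\begin{align*}
\sqrt{1-a}-\tfrac12\big(\sqrt{1-a_-}+\sqrt{1-a_+}\big)
&\ge\sqrt{1-a}\,\big(1-(1+\sqrt a)^{-1/2}\big)\\
&\ge\tfrac14\sqrt{a(1-a)}.
\end{align*}
Adding the two estimates gives \eqref{eq:scalar}.

\emph{The potential.} For $x\le y$, the matrix $S(x,y)=P(y)^{1/2}P(x)^{-1/2}$ is a contraction. Let $\pi_j(x,y)=\|\wedge^jS(x,y)\|^2$ be the product of the $j$ largest eigenvalues of $S^*S$, with $\pi_0=1$. Set
\[
\Phi(x,y)=\sum_{j=1}^n\phi\big(\pi_j(x,y)\big)\in[-n,n].
\]
Fix $x$ and $h$. Write $\pi_j^-,\pi_j^+,\pi_j$ for the values at $(x,x+h)$, $(x+h,x+2h)$ and $(x,x+2h)$. Since $S(x,x+2h)=S(x+h,x+2h)S(x,x+h)$, we have $\pi_j\le\pi_j^-\pi_j^+$. With $g_j=(\pi_j^-(1-\pi_j))^{1/2}$, inequality \eqref{eq:scalar} yields
\begin{equation}\label{eq:gain}
\tfrac14\sum_{j=1}^ng_j\le\tfrac12\Phi(x,x+h)+\tfrac12\Phi(x+h,x+2h)-\Phi(x,x+2h).
\end{equation}

\emph{Comparison with $b$.} Let $Q^-$ and $Q$ be the matrices $S^*S$ at $(x,x+h)$ and $(x,x+2h)$. Then $0\le Q\le Q^-\le I$ and $b^2=\|Q^--Q\|\le1$. Let $l\in\{0,\dots,n\}$ be the largest index with $\pi_l\ge1/2$. Let $1-u$ be the $l$-th largest eigenvalue of $Q$, with $u=0$ if $l=0$. Let $z$ be the $(l+1)$-th largest eigenvalue of $Q^-$, with $z=0$ if $l=n$. Since $\pi_l^-\ge\pi_l\ge1/2$, we have $g_l^2\ge u/2$ if $l\ge1$, and $g_{l+1}^2\ge z/4$ if $l<n$. Hence $\sqrt u+\sqrt z\le2\sum_jg_j$.

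We claim that $b\le4(\sqrt u+\sqrt z)$. This is clear unless $u,z<1/16$. In that case, let $V_1$ be spanned by the top $l$ eigenvectors of $Q$, and $V_0$ by the bottom $n-l$ eigenvectors of $Q^-$. For $y_0\in V_0$ and $y_1\in V_1$,
\[
y_0\cdot Q^-y_0\le z|y_0|^2,\qquad y_1\cdot(I-Q^-)y_1\le y_1\cdot(I-Q)y_1\le u|y_1|^2.
\]
The Cauchy--Schwarz inequalities for $Q^-$ and $I-Q^-$ give
\[
|y_0\cdot y_1|\le(\sqrt z+\sqrt u)|y_0||y_1|\le\tfrac12|y_0||y_1|.
\]
So $\R^n=V_0\oplus V_1$, and $y=y_0+y_1$ satisfies $|y_0|,|y_1|\le\sqrt2|y|$. The claim follows from $|(Q^--Q)^{1/2}y|\le\sqrt z|y_0|+\sqrt u|y_1|$.

\emph{Summation.} We have shown that $b\le8\sum_jg_j$. Let
\[
\Psi(h)=\int_\R\big(\Phi(x,x+h)-n\big)\,dx.
\]
The integrand vanishes outside $[-h,1]$, so $-2n(1+h)\le\Psi(h)\le0$. By \eqref{eq:gain}, $\int b(x,h)\,dx\le32(\Psi(h)-\Psi(2h))$. The sum over $h=2^{-r}$ telescopes and is at most $-32\Psi(1)\le128n$.
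\end{proof}

\begin{lemma}\label{lem:causal}
Let $p(t):\R^n\to E$ be linear maps, bounded and measurable in $t$. Let $\xi:[0,T]\to\R^n$ be Lipschitz with $\xi(0)=0$, and let $\delta\in\U\setminus\{0\}$. Suppose that
\begin{equation}\label{eq:future}
\int_s^T\big|p(t)\big(\xi(s)-\xi(s')\big)\big|^2dt\le L^2\int_{s'}^s|\delta|^2\qquad(0\le s'\le s\le T).
\end{equation}
Then $\|p\xi\|\le CnL\|\delta\|$. If also $|p(t)(\xi(t)-\xi(s))|\le\lambda\int_s^t|\delta|$ for a.e.\ $t$ and all $s\le t$, then $\|p\xi\|\le CdL\|\delta\|$.
\end{lemma}

\begin{proof}
By scaling we may take $L=\|\delta\|=1$, which replaces $\Lambda$ by $\Lambda/L$. Fix $w\in L^2(0,T;E)$ with $\|w\|=1$. We estimate $\langle w,p\xi\rangle$ using the new time
\[
m(t)=\frac13\int_0^t\Big(|\delta|^2+|w|^2+\frac1T\Big).
\]
It maps $[0,T]$ onto $[0,1]$ and has a Lipschitz inverse $\tau$, which we extend to $\R$ by constants. Put
\[
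z(x)=\xi(\tau(x)),\qquad P(x)=\eta I+\int_{\tau(x)}^Tp^*p\,dt.
\]
The function $z$ is bounded and Lipschitz. So for $\eta>0$ small enough, \eqref{eq:future} gives
\begin{equation}\label{eq:holder}
\big|P(x)^{1/2}\big(z(x)-z(x')\big)\big|^2\le4(x-x')\qquad(x'\le x).
\end{equation}
Define the delayed averages $\xi_h(t)=h^{-1}\int_{m(t)-2h}^{m(t)-h}z(x)\,dx$. Then $\xi_1=0$, and $\xi_h\to\xi$ uniformly as $h\to0$. Moreover,
\[
\xi_h(t)-\xi_{2h}(t)=\frac1h\int_{m(t)-2h}^{m(t)-h}y_h(x)\,dx,
\]
where $y_h(x)=z(x)-\frac12z(x-h)-\frac12z(x-2h)$. By \eqref{eq:holder}, we have $|P(x)^{1/2}y_h(x)|\le(1+\sqrt2)\sqrt h$. The integral of $|w|^2$ over $[\tau(x+h),\tau(x+2h)]$ is at most $3h$. Fubini's theorem and the Cauchy--Schwarz inequality therefore give
\begin{align*}
\big|\langle w,p(\xi_h-\xi_{2h})\rangle\big|
&=\frac1h\Big|\int_\R\int_{\tau(x+h)}^{\tau(x+2h)}w(t)\cdot p(t)y_h(x)\,dt\,dx\Big|\\
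&\le5\int_\R b(x,h)\,dx.
\end{align*}
Summing over $h=2^{-r}$, $r\ge1$, and using Lemma~\ref{lem:gram} proves the first assertion.

For the second, note that $b\le1$ and that $b(\cdot,h)$ vanishes outside $[-2h,1]$. So $|\langle w,p\xi_h\rangle|\le10r$ for $h=2^{-r}$. The interval $[\tau(m(t)-2h),t]$ has length at most $6hT$, and the integral of $|\delta|^2$ over it is at most $6h$. Hence $|p(\xi-\xi_h)|\le6h\lambda\sqrt T$ a.e., and $\|p(\xi-\xi_h)\|\le6h\Lambda$. If $\Lambda<\infty$, take $r=\lceil\log_2(2+\Lambda)\rceil$. Otherwise $d=n$ and the first assertion applies.
\end{proof}

The next lemma follows the fixed point argument of \cite[Section 3.3]{ST}. What we add is a threshold that depends only on $L$.

\begin{lemma}\label{lem:exist}
Assume {\rm(H1)} and {\rm(H2)}, and let $v\in\U$.
\begin{enumerate}
\item For each $w\in\U$ and a.e.\ $t$, the map $u\mapsto\nabla_u\Ham_v(t,u,X_w(t))$ is $L$-Lipschitz.
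\item For $\theta\ge L$, the equation $\theta(v'-v)=-\Delta(v',v)$ has a unique solution $v'\in\U$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For $u\in E$, let $w_u$ equal $w$ on $[0,t]$, $u$ on $(t,t+h]$, and $v$ afterwards. On $(t,t+h]$ its state is $X_w+O(h)$ and its adjoint state is $Y_v+O(h)$. So on this interval,
\[
\nabla J(w_u)(s)=\nabla_u\Ham_v(s,u,X_w(s))+O(h).
\]
By (H2), $\|\nabla J(w_u)-\nabla J(w_{u'})\|^2\le L^2h|u-u'|^2$. Restrict the integral to $(t,t+h]$, divide by $h$, and let $h\to0$. Lebesgue's differentiation theorem gives the bound for a.e.\ $t$ and all $u,u'$ in a countable dense set. Continuity extends it to all $u,u'$.

2. Given $w\in\U$, for a.e.\ $t$ the map
\[
\delta\mapsto-\frac1\theta\int_0^1\nabla_u\Ham_v\big(t,v(t)+r\delta,X_w(t)\big)\,dr
\]
is a contraction of $E$ with ratio at most $1/2$. Its fixed point $\delta_w(t)$ is measurable and satisfies
\[
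|\delta_w(t)|\le C_1(1+|X_w(t)|),\qquad|\delta_w(t)-\delta_{w'}(t)|\le C_2|X_w(t)-X_{w'}(t)|.
\]
Here $C_1$ depends on the data and on $v$, and $C_2$ depends in addition on a bound for the two states. We must solve $w=v+\delta_w$. Uniqueness follows from Gronwall's lemma.

Suppose that the equation is solved on $[0,s]$. By \eqref{eq:incr}, $\theta\int_0^s|w-v|^2\le J(v)-J^*$. Since $A$ and $B$ grow at most quadratically in the control, Gronwall's lemma gives $|X_w(s)|\le R$ with $R$ independent of $s$. Consider the extensions of $w$ to $(s,s+h]$ with $|w-v|\le C_1(R+2)$. For $h$ small, independently of $s$, their states are bounded by $R+1$ on this interval, and $w\mapsto v+\delta_w$ is a contraction of this set in $L^\infty$. Finitely many such extensions reach $T$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume {\rm(H1)} and {\rm(H2)}. For any $v^0\in\U$, the iteration \eqref{eq:update} with $\theta_k=dL$ is well defined and satisfies
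\begin{equation}\label{eq:descent}
J(v^k)-J(v^{k+1})\ge\frac{\|\nabla J(v^k)\|^2}{CdL}.
\end{equation}
Consequently,
\begin{equation}\label{eq:stat}
\min_{j<k}\|\nabla J(v^j)\|^2\le\frac{CdL}{k}\big(J(v^0)-J^*\big).
\end{equation}
If $J$ is $\sigma$-strongly convex for the $L^2$ norm, then
\begin{equation}\label{eq:linear}
J(v^k)-J^*\le\exp\Big(-\frac{k\sigma}{CdL}\Big)\big(J(v^0)-J^*\big).
\end{equation}
\end{theorem}

\begin{proof}
The iteration is well defined by Lemma~\ref{lem:exist}. Write $v=v^k$, $v'=v^{k+1}$ and $\delta=v'-v$. If $\delta=0$, then $\nabla J(v)=\Delta(v,v)=0$, so suppose $\delta\ne0$. Let $U$ solve $\partial_tU+A(t,v(t))U=0$, $U(0)=I$, and set
\[
\xi(t)=U(t)^{-1}\big(X_{v'}(t)-X_v(t)\big),\qquad p(t)=D_X\nabla_u\Ham_v(t,v(t),\cdot)\,U(t).
\]
For $t>s$ we have $X_{v^{[s]}}(t)=X_v(t)+U(t)\xi(s)$ and $Y_{v^{[s]}}(t)=Y_v(t)$. Since $\Ham_v$ is affine in $X$,
\[
\nabla J(v^{[s]})(t)=\nabla J(v)(t)+p(t)\xi(s)\qquad(t>s).
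\]
Applying (H2) to $v^{[s]}$ and $v^{[s']}$ gives \eqref{eq:future}. When $\lambda<\infty$, applying its definition for rational $s'<s$ and using the continuity of $\xi$ gives the second hypothesis of Lemma~\ref{lem:causal}. In all cases, $\|p\xi\|\le CdL\|\delta\|$.

Part 1 of Lemma~\ref{lem:exist}, with $w=v'$, gives
\[
|\Delta(v',v)-\nabla J(v)-p\xi|\le\tfrac L2|\delta|\quad\text{a.e.}
\]
Since $\Delta(v',v)=-dL\delta$, we obtain $\|\nabla J(v)\|\le CdL\|\delta\|$. By \eqref{eq:incr}, $J(v)-J(v')=dL\|\delta\|^2$, which proves \eqref{eq:descent}. Summation gives \eqref{eq:stat}. Strong convexity implies $\|\nabla J\|^2\ge2\sigma(J-J^*)$, which gives \eqref{eq:linear}.
\end{proof}

\section{Examples}\label{sec:examples}

We now show that the factor separating \eqref{eq:descent} from \eqref{eq:grad} is really present. The first two examples have a scalar control and a state $X=(y,x)\in\R^{n-1}\times\R$, with
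\begin{equation}\label{eq:bilinear}
\partial_ty+A_0y=v\,b_1(t),\qquad\partial_tx=v\,b_2(t)\cdot y,\qquad X_0=0.
\end{equation}
Here $A_0$ is a constant matrix and $b_1,b_2$ are bounded. We take $F=\alpha v^2/2$ and $G(X)=x$, so that (H1) holds. Let $K$ be the Volterra operator with kernel $K(t,s)=b_2(t)\cdot e^{-A_0(t-s)}b_1(s)$ for $s<t$. The definitions give
\begin{equation}\label{eq:quad}
J(v)=\frac\alpha2\|v\|^2+\langle v,Kv\rangle,\qquad\Delta(v',v)=\frac\alpha2(v+v')+Kv'+K^*v,
\end{equation}
and $\lambda\le\sup|K(t,s)|$. In both examples the Hessian $J''=\alpha I+K+K^*$ is positive definite. The minimizer is thus $0$, and the error of a control is its norm.

We use the Fourier transform $\widehat f(\omega)=\int f(t)e^{-i\omega t}dt$. If $u_{j+1}=2u_j\ge0$, comparison with two geometric series shows that
\begin{equation}\label{eq:dyadic}
\sum_j\frac{u_j}{1+u_j^2}\le4.
\end{equation}

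\subsection{(I): Arbitrary step parameters}

\subsubsection{Setting}

Let $0<2\sigma\le L$, $N\ge384$ and $a_j=2^{-j}$. For $t>0$ put
\[
f(t)=i\sum_{j=1}^Na_je^{-a_jt}-14a_Ne^{-a_Nt},\qquad\kappa(t)=2\re\big(e^{15it}f(t)\big),
\]
and extend both functions by zero. Then $\widehat\kappa(\omega)=\widehat f(\omega-15)+\overline{\widehat f(-\omega-15)}$. For $\omega\ge0$ the second term has modulus at most $1$. Also,
\[
\widehat f(\nu)=\sum_{j=1}^N\frac{a_j\nu+ia_j^2}{a_j^2+\nu^2}-14\,\frac{a_N^2-ia_N\nu}{a_N^2+\nu^2}.
\]
By \eqref{eq:dyadic}, the even function $\re\widehat\kappa$ takes its values in $[-19,5]$. It is at most $-13$ at $\omega=15$. It is at least $-12$ when $\omega\ge0$ and $|\omega-15|\ge a_N$. So it attains its minimum $\kappa_*$ at some $\omega_*$ with $|\omega_*-15|<a_N$, and there
\[
\im\widehat\kappa(\omega_*)\ge N/2-7-1\ge N/4.
\]

We set
\[
\beta=\frac{L-\sigma}{48},\qquad\alpha=\sigma-2\beta\kappa_*>0,\qquad K(t,s)=\beta\kappa(t-s).
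\]
This kernel is realized by \eqref{eq:bilinear} with $N$ damped oscillators and constant $b_1,b_2$, hence with $2N+1$ states. The Hessian is the compression to $L^2(0,T)$ of the Fourier multiplier $\alpha+2\beta\re\widehat\kappa$. Therefore $\sigma I\le J''\le LI$ for every $T$.

\subsubsection{Lower bound}

\begin{theorem}\label{thm:theta}
Let $n\ge769$, $0<2\sigma\le L$ and $k_0\ge1$. There are a time-invariant problem \eqref{eq:bilinear}, with at most $n$ states and $\sigma I\le J''\le LI$, and a control $v^0\ne0$, with the following property. For every choice of the numbers $\theta_k>0$, the iterates \eqref{eq:update} satisfy
\[
J(v^k)\ge\frac12\exp\Big(-\frac{Ck\sigma}{nL}\Big)J(v^0)\qquad(k\le k_0).
\]
In particular, if $k_0\ge2n$ and $\sigma=nL/k_0$, then
\[
\min_{k\le k_0}\|\nabla J(v^k)\|^2\ge\frac{cnL}{k_0}\,J(v^0).
\]
\end{theorem}

\begin{proof}
Take the problem above with $N=\lfloor(n-1)/2\rfloor$. Put $R=\frac\alpha2I+K$, so that $R+R^*=J''$. For every $\theta>0$, the operator $\theta+R$ is invertible and $\|(\theta+R)^{-1}\|\le2/\sigma$. The inverse preserves $\U$, because the kernel of $K$ is bounded. By \eqref{eq:quad}, the iteration is $v^{k+1}=M_{\theta_k}v^k$, where
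\[
M_\theta=(\theta+R)^{-1}(\theta-R^*)=I-(\theta+R)^{-1}J''.
\]
Thus $\|M_\theta\|\le1+2L/\sigma$ for all $\theta$ and $T$.

We extend these real operators to complex functions, and put
\[
\varphi(t)=T^{-1/2}e^{i\omega_*t},\qquad\zeta=\frac\alpha2+\beta\widehat\kappa(\omega_*)=\frac\sigma2+i\chi.
\]
Here $\chi\ge\beta N/4\ge NL/384$. Since $\kappa$ decays exponentially, $R\varphi-\zeta\varphi$ and $R^*\varphi-\bar\zeta\varphi$ tend to $0$ in norm as $T\to\infty$. Let $m_\theta=(\theta-\bar\zeta)/(\theta+\zeta)$. Then
\[
0<1-|m_\theta|^2=\frac{2\theta\sigma}{(\theta+\sigma/2)^2+\chi^2}\le\frac\sigma\chi\le\frac{384\,\sigma}{NL}\le\frac12.
\]
Moreover,
\[
M_\theta\varphi-m_\theta\varphi=-(\theta+R)^{-1}\big[(R^*-\bar\zeta)\varphi+m_\theta(R-\zeta)\varphi\big]
\]
tends to $0$ uniformly in $\theta$.

Take $v^0=\sqrt2\re\varphi$, and let $\Pi_k=\prod_{j<k}m_{\theta_j}$. As $T\to\infty$, we get $v^k=\sqrt2\re(\Pi_k\varphi)+o(1)$, uniformly in $k\le k_0$ and in the parameters. Since $J''\varphi=\sigma\varphi+o(1)$ and $\int_0^T\varphi^2=o(1)$,
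\[
J(v^k)=\frac\sigma2|\Pi_k|^2+o(1),\qquad|\Pi_k|^2\ge\exp\Big(-\frac{768\,k\sigma}{NL}\Big).
\]
The first assertion follows for $T$ large. The second follows from $\|\nabla J\|^2\ge2\sigma J$.
\end{proof}

Since $d\le n$, the bounds \eqref{eq:stat} and \eqref{eq:linear} have the right dependence on the dimension. A line search on $\theta_k$ does not improve them.

\subsection{(II): Arbitrary monotonic strategies}

A general monotonic step may update only selected times, or create large spikes in the control, so there is no iteration operator to analyze. We use instead a weighted energy $W$. It can increase only slightly in any monotonic step, and it must drop when the mean of the control changes appreciably.

\subsubsection{Setting}

Let $N\ge2$ be an integer and $0<\varepsilon\le1/2$. Put
\[
M=N^2,\qquad a_j=\frac{2^{-j}}M,\qquad T=\frac2{a_N},\qquad\beta=\frac\varepsilon{34}.
\]
With $\{t\}$ the fractional part of $t$, define
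\[
\gamma(t)=\mathbf 1_{t\ge0}\sum_{j=1}^N\frac jN\,a_je^{-a_jt},\qquad\psi(t)=1+\frac{\lfloor M\{t\}\rfloor}M\in[1,2).
\]
Note that $\gamma(0)\le1/M$ and $\int\gamma\le N$. We take $\alpha=1$ and $K=\beta K_0$, where
\[
K_0(t,s)=\frac{\gamma(t-s)}{\psi(t)-\psi(s)}\quad\text{if }\psi(t)\ne\psi(s),
\]
and $K_0(t,s)=0$ otherwise. This kernel is realized by \eqref{eq:bilinear} with the $NM$ equations
\[
\partial_ty_{j,l}+a_jy_{j,l}=v\,\mathbf 1_{\psi(t)=1+l/M}\qquad(1\le j\le N,\ 0\le l<M).
\]
The coefficients are periodic and piecewise constant, and $n=N^3+1$. Since $|K_0(t,s)|\le1$, we have $\Lambda\le T=2^{N+1}N^2$. The initial control is the constant $v^0=T^{-1/2}$, which has norm $1$. By homogeneity, any other nonzero constant would do.

\subsubsection{The weighted energy}

We also write $\psi$ for the operator of multiplication by $\psi$.

\begin{lemma}\label{lem:comm}
We have $\|K_0+K_0^*\|\le34$. The commutator $\Com=\psi K_0-K_0\psi$ satisfies, for all $\delta,v\in L^2(0,T)$,
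\begin{equation}\label{eq:comm}
\langle\delta,\Com\delta\rangle-\big|\langle\delta,(\Com-\Com^*)v\rangle\big|\ge\frac N8\langle v^0,\delta\rangle^2-\frac CN\big(\|\delta\|^2+\|v\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
\emph{The symbol.} Let $p=\re\widehat\gamma$, $q=|\im\widehat\gamma|$ and $u_j=|\omega|/a_j$. Then
\[
Np=\sum_{j=1}^N\frac j{1+u_j^2},\qquad Nq=\sum_{j=1}^N\frac{ju_j}{1+u_j^2}.
\]
By \eqref{eq:dyadic}, $q\le4$. The weights $j/N$ were chosen so that
\begin{equation}\label{eq:pq}
q^2\le256\,p/N.
\end{equation}
Indeed, if $u_1>1$, then $Nq\le4/u_1$ and $Np\ge1/(2u_1^2)$. Otherwise, let $l\le N$ be the largest index with $u_l\le1$. Then $Np\ge l^2/4$ and $Nq\le2l+\sum_{r\ge1}(l+r)2^{1-r}\le8l$. Both cases give \eqref{eq:pq}.

\emph{The symmetric part.} The kernel of $K_0+K_0^*$ is that of $K_0$ with $\gamma(t)$ replaced by $\tilde\gamma(t)=\gamma(t)-\gamma(-t)$. Convolution with $\tilde\gamma$ has norm at most $2\sup q\le8$. So does its compression, the matrix
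\[
g_{xy}=\int_x^{x+1}\!\!\int_y^{y+1}\tilde\gamma(t-s)\,ds\,dt\qquad(x,y\in\{0,\dots,T-1\}).
\]
Replace $\tilde\gamma(t-s)$ by $g_{\lfloor t\rfloor\lfloor s\rfloor}$ in the kernel. The resulting operator acts on the normalized indicators of the intervals $[r/M,(r+1)/M)$ by the matrix $g\otimes S$, and vanishes on their orthogonal complement. Here $S_{ll'}=1/(l-l')$ for $l\ne l'$ and $S_{ll}=0$. Hilbert's inequality \cite{HLP} states that $\|S\|\le\pi$, so this operator has norm at most $8\pi$.

The replacement changes the kernel by at most $M$ times the oscillation of $\tilde\gamma$ on $[r-1,r+1]$, where $r=\lfloor t\rfloor-\lfloor s\rfloor$. The total variation of $\tilde\gamma$ is $4\gamma(0)$, so these oscillations sum to at most $8\gamma(0)$. By Schur's test, the change has norm at most $8M\gamma(0)\le8$. Finally, $8\pi+8<34$.

\emph{The commutator.} We have $\Com=\Gamma-D$, where $\Gamma$ has kernel $\gamma(t-s)$ and $D$ has kernel $\gamma(t-s)\mathbf 1_{\psi(t)=\psi(s)}$. Each level set of $\psi$ has measure $1/M$ in any interval of length $1$, and $\gamma$ decreases on $[0,\infty)$. Schur's test gives
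\[
\|D\|\le\frac1M\Big(\gamma(0)+\int\gamma\Big)\le\frac2N.
\]
Extend $\delta$ and $v$ by zero. By Plancherel's theorem and \eqref{eq:pq},
\[
\big|\langle\delta,(\Gamma-\Gamma^*)v\rangle\big|\le\frac1{2\pi}\int2q\,|\widehat\delta||\widehat v|\le\frac12\langle\delta,\Gamma\delta\rangle+\frac{512}N\|v\|^2.
\]
It remains to show that $\langle\delta,\Gamma\delta\rangle\ge\frac N4\langle v^0,\delta\rangle^2$. Let $z_j$ solve $z_j+z_j'/a_j=\delta$ with $z_j(0)=0$, so that $\Gamma\delta=\sum_j(j/N)z_j$. Then
\[
\langle\delta,z_j\rangle=\|z_j\|^2+\frac{z_j(T)^2}{2a_j},\qquad\int_0^T\delta=\int_0^Tz_j+\frac{z_j(T)}{a_j}.
\]
By the Cauchy--Schwarz inequality, $(\int\delta)^2\le(T+2/a_j)\langle\delta,z_j\rangle\le2T\langle\delta,z_j\rangle$. We conclude using $\sum_jj/N\ge N/2$.
\end{proof}

Lemma~\ref{lem:comm} gives $\|J''-I\|\le\varepsilon$. We define
\[
W(v)=\tfrac12\langle\psi v,J''v\rangle,
\]
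so that $|W(v)|\le6$ when $\|v\|\le2$. The next lemma allows a remainder $r$, which is needed in Section~\ref{sec:quantum}.

\begin{lemma}\label{lem:step}
Let $\|v\|,\|v'\|\le2$ and $\delta=v'-v$. Suppose that $\delta\,(\Delta(v',v)+r)\le0$ a.e., where $\|r\|\le\beta/N$. Then
\begin{equation}\label{eq:step}
W(v')-W(v)+\frac{\beta N}{16}\langle v^0,\delta\rangle^2\le\frac{C\beta}N.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:quad}, $\Delta(v',v)=J''v+\frac12\delta+K\delta$. Expanding $W(v+\delta)$, we find
\begin{align*}
\langle\psi\delta,\Delta(v',v)\rangle-W(v')+W(v)
&=\tfrac12\langle\delta,(\psi J''-J''\psi)v\rangle+\tfrac12\langle\psi\delta,(K-K^*)\delta\rangle\\
&=\tfrac\beta2\langle\delta,(\Com-\Com^*)v\rangle+\tfrac\beta2\langle\delta,\Com\delta\rangle.
\end{align*}
Since $0<\psi\le2$, the hypothesis gives $\langle\psi\delta,\Delta(v',v)\rangle\le2\|\delta\|\|r\|\le8\beta/N$. Now apply \eqref{eq:comm}.
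\end{proof}

\subsubsection{Lower bound}

\begin{theorem}\label{thm:all}
The problem above has $n=N^3+1$, $\Lambda\le2^{N+1}N^2$ and $\|J''-I\|\le\varepsilon$. Start from the constant control $v^0$ of norm $1$.
\begin{enumerate}
\item One gradient step gives $\|v^0-\nabla J(v^0)\|\le\varepsilon$.
\item Every monotonic sequence satisfies $\|v^k\|>1/2$ for all $k\le c\,\varepsilon N$.
\item Every sequence of monotonic and backward monotonic steps, in any order, satisfies $\|v^k\|>1/2$ for all $k\le c\sqrt{\varepsilon N}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from $\nabla J(v^0)=J''v^0$. In parts 2 and 3 we have $J(v^k)\le J(v^0)$, so $\|v^k\|^2\le(1+\varepsilon)/(1-\varepsilon)\le3$. Put $\delta^j=v^{j+1}-v^j$.

For part 2, sum \eqref{eq:step} over $k\le N$ steps. Since $|W|\le6$ on the iterates,
\[
\sum_{j<k}\langle v^0,\delta^j\rangle^2\le\frac C{\varepsilon N}.
\]
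Hence $\|v^k\|\ge\langle v^0,v^k\rangle\ge1-\big(Ck/(\varepsilon N)\big)^{1/2}$, which proves the claim.

For part 3, differentiate $J(v+\delta\mathbf 1_{(s,T]})$ in $s$. This shows that a backward monotonic step satisfies
\[
\delta\,\big(\tfrac12(v+v')+K^*v'+Kv\big)\le0\quad\text{a.e.}
\]
Repeat the proof of Lemma~\ref{lem:step} with $K^*$ in place of $K$ and $3-\psi$ in place of $\psi$. The commutator becomes $\Com^*$, which also satisfies \eqref{eq:comm}. So \eqref{eq:step} holds with another energy, again bounded by $6$. A single step of either kind therefore has $\langle v^0,\delta^j\rangle^2\le C/(\varepsilon N)$, and $\|v^k\|\ge1-Ck/\sqrt{\varepsilon N}$.
\end{proof}

\begin{rem}
Consider the problems satisfying (H1), with $\frac12I\le J''\le\frac32I$ and $\Lambda\le\Lambda_0$, where $\Lambda_0$ is large. By Theorem~\ref{thm:upper}, the update \eqref{eq:update} halves the error in $O(\log\Lambda_0)$ iterations. By part 2 with $\varepsilon=1/2$, every monotonic sequence can be forced to take $c\log\Lambda_0$ iterations. On this class, the update of \cite{ST} is thus optimal among all monotonic strategies, up to a constant factor.
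\end{rem}

\subsection{(III): Quantum control}\label{sec:quantum}

The obstruction persists for unitary dynamics with constant $H_0$ and $\mu$. The statement is local and uses weak coupling. We do not bound the number of levels.

\begin{theorem}
Let $N\ge2$ and $0<\varepsilon\le1/4$, and let $T$ and $v^0$ be as in Example~{\rm(II)}. There is a finite-level system $i\partial_tX=(H_0+v\mu)X$, with cost \eqref{eq:qcost} and $\alpha>0$, such that:
\begin{enumerate}
\item $\nabla J(0)=0$, and $\|J''(v)/(2\alpha)-I\|\le2\varepsilon$ for $\|v\|\le2$. In particular, $\|v^0-\nabla J(v^0)/(2\alpha)\|\le2\varepsilon$.
\item Every monotonic sequence starting from $v^0$ satisfies $1/2<\|v^k\|<2$ for all $k\le c\,\varepsilon N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be the operator of Example (II), and let $\eta>0$ be small. Approximate its kernel within $\eta$ in $L^2((0,T)^2)$ by a trigonometric polynomial $\re\sum_{l=1}^mz_le^{i(\omega_lt+\omega_l's)}$, with $z=(z_l)\ne0$. Restricting the polynomial to $s<t$ gives a Volterra operator $\tilde K$ with $\|\tilde K-K\|\le\eta$.

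For each $l$, take three eigenvectors $e_{l,0},e_{l,1},e_{l,2}$ of $H_0$, with energies $0$, $\omega_l'$ and $\omega_l'+\omega_l$. Let $\mu$ couple $e_{l,0}$ with $e_{l,1}$, and $e_{l,1}$ with $e_{l,2}$, with matrix elements $\rho>0$. All its other entries are zero. Set
\[
X_0=\frac1{\sqrt m}\sum_le_{l,0},\qquad X_{target}=\frac{e^{-iH_0T}}{|z|}\sum_l\bar z_le_{l,2},\qquad\alpha=\frac{\rho^2}{\sqrt m\,|z|}.
\]
The Dyson series for the $e_{l,2}$ component of $e^{iH_0T}X(T)$ contains only even orders. It starts with
\[
-\frac{\rho^2}{\sqrt m}\iint_{s<t}v(t)v(s)e^{i(\omega_lt+\omega_l's)}\,ds\,dt.
\]
Therefore
\[
\tilde J(v):=\frac{J(v)-2}{2\alpha}=\frac12\|v\|^2+\langle v,\tilde Kv\rangle+\mathcal R(v).
\]
The remainder $\mathcal R$ is a sum over $j\ge4$ of time-ordered $j$-fold integrals of $v$, with kernels bounded by $\sqrt m|z|\,2^j\rho^{j-2}$. Fix $\eta$ and let $\rho\to0$. On bounded subsets of $L^2$, the remainder and its first two derivatives are $O(\rho^2)$. Termwise differentiation also gives $\frac d{ds}\mathcal R(v^{[s]})=\delta(s)\,O(\rho^2)$, uniformly in $s$ and in $\|v\|,\|v'\|\le2$.

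Choose $\eta$ small and then $\rho$ small. Then part 1 holds. Moreover, each monotonic step with $\|v\|,\|v'\|\le2$ satisfies the hypothesis of Lemma~\ref{lem:step}, with the $\Delta$ of Example (II) and $\|r\|\le4\eta+O(\rho^2)\le\beta/N$.

By part 1, $\tilde J(v^0)\le3/4$, while $\tilde J\ge1$ on the sphere $\|v\|=2$. In a monotonic step, the path $s\mapsto v^{[s]}$ is continuous in $L^2$ and $\tilde J$ does not increase along it. So all the iterates remain inside this sphere. The proof of part 2 of Theorem~\ref{thm:all} now applies unchanged.
\end{proof}

\section{Conclusion}

Under (H1) and (H2), the monotonic update of \cite{ST} with the best time-independent parameters loses, in the worst case, a factor of the order of the state dimension against the gradient method. An unbounded loss remains for every strategy that enforces monotonicity pointwise in time, even on almost perfectly conditioned problems. These lower bounds concern the problems as posed with affine $F$ and $G$; rewriting the same $J$ with a non-affine concave $G$ changes the algorithm.

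For arbitrary strategies at fixed condition number, our bounds match in terms of $\Lambda$. In terms of the dimension they leave a gap between $n^{1/3}$ and $n$. We also do not know whether the weaker bound obtained when backward steps are allowed is sharp.

\end{document}
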